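# Exact Dwell-Time Limits for Aggregating Tightly Coupled Linear Power Grids With Switching Lines or Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a power grid may switch before its aggregate frequency model stops describing it. We consider a lossless linear network in which either the lines or the inertias switch, and we let the electrical distances tend to zero. We derive an explicit critical dwell time $T_*$. Above $T_*$, a stable aggregate model predicts every bus frequency up to a vanishing error, for bounded Lipschitz load variations. Below $T_*$, under a generic nonresonance condition, a periodic signal destabilizes the network, even if the aggregate model does not switch at all. For a single breaker, and under a further condition on the slowest aggregate eigenvalue, we also find the exact limit of the average dwell time that works for all chatter bounds. In generic 2-connected grids with slow secondary control, this limit grows linearly with the secondary time constant, on which $T_*$ does not depend. For one breaker among $N$ identical buses and lines with damping-to-inertia ratio $\gamma$, the value of $\gamma T_*$ can reach $\frac12\ln N-O(1)$, but it is only $2\ln\ln N+O(1)$ on an even ring.

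---

Frequency studies of transmission grids often replace the network by one equivalent machine. The reduction rests on coherency: when electrical distances are small, all buses have nearly the same frequency. For a fixed network, this has been justified by time-scale separation [1] and in the frequency domain [2].

Abdelgalil, Shenoy, Cavraro, Dall'Anese and Poveda [3] use such a model for grids whose conventional generators (CGs) and distributed energy assets (DEAs) are subject to switching events. Building on [4], they prove practical stability of an explicit $\Omega$-limit set under a large dwell time, and an input-to-state bound under a large average dwell time. They also suggest that the model covers line outages and breaker operations as long as electrical distances stay negligible [3, Comment 2]. Their approach has since been extended to differential-algebraic models [5]. Since the lines do not appear in the aggregate model, that model cannot say how slowly a breaker must switch.

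The dwell time of a given switched system can be bounded using matrix inequalities [6, 7] or the norms of changes of eigenbasis [8], and bounded attractors of switched affine systems are studied in [9]. Dwell-time bounds for singularly perturbed systems are available when the fast dynamics are exponentially stable [10], whereas the fast dynamics of a tightly coupled grid are oscillatory. In [11], time-varying inertia is shown to be able to destabilize a power network, and sufficient stability conditions are given. In [12], a planar example shows that stability under a dwell time does not imply stability under the same average dwell time. Topology control is surveyed in [13].

In contrast to these works, we obtain matching upper and lower bounds for each given network, of any size, in the limit that is used to justify aggregation. The contributions are as follows. *(i)* For switching lines or switching inertias, with heterogeneous damping and nonresonant frequencies, we identify the dwell time at which aggregation fails (Theorem 1). *(ii)* For one breaker, under an additional spectral condition, we identify the best average switching rate that is valid for all chatter bounds. Generically, in a 2-connected grid with slow secondary control, this rate is set by the secondary controller (Theorem 2 and Corollary 1). *(iii)* For identical buses and lines, we determine how the critical dwell time grows with the number of buses, in the worst case and on rings (Theorem 3). To our knowledge, these thresholds are new.

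Several ingredients are classical. Resonance of one oscillator under piecewise constant stiffness goes back to Meissner [14], and pumping by repeated frequency jumps is used in quantum optics [15]. We also use averaging, the multiple Lyapunov function argument of [16], and the idea that norm bounds on the joint spectral radius are attained for families closed under transposition [17]. The observation that makes our bounds exact is that, in action coordinates, a simultaneous quarter turn of all oscillations converts the inverse of a switching map into its transpose.

Section 1 fixes notation, and Section 2 introduces the models. Section 3 contains the two threshold theorems. Section 4 treats networks of identical buses, and Section 5 concludes.

## 1. Preliminaries

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\varrho$ for the spectral radius, $\mathbf 1$ for the all-ones vector, and $L^\dagger$ for the pseudoinverse of $L$. For symmetric $X,Y\succ0$,
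$$\varrho(XY)=|X^{1/2}Y^{1/2}|^2,\tag{1}$$
and this number is monotone in each of $X$ and $Y$.

Switching signals are right-continuous and piecewise constant, with values in a finite set $\mathcal Q$ of at least two modes. The class $\mathcal S(\tau_d,N_0)$ consists of the signals with at most $N_0+(t-s)/\tau_d$ switches in each interval $[s,t]$. Here $\tau_d$ is the *average dwell time* and $N_0\ge1$ is the *chatter bound*. The signals with *dwell time* $T$ form the class $\mathcal S(T):=\mathcal S(T,1)$.

**Definition 1.** A switched linear system is *uniformly exponentially stable* (UES) on a class of signals if there are $c,\lambda>0$ such that its transition matrix satisfies $|\Phi(t,s)|\le ce^{-\lambda(t-s)}$ for all $t\ge s\ge0$ and all signals in the class. A periodic signal is *destabilizing* if the transition matrix over one period has spectral radius greater than one.

Under a destabilizing signal and any fixed input, almost every solution is unbounded. Indeed, the initial conditions of bounded solutions form either the empty set or a proper affine subspace.

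We use Kronecker's theorem in the following form. If $\nu_1,\dots,\nu_k$ are linearly independent over $\mathbb Q$, then for each $\eta>0$ there is $\ell>0$ such that every open interval of length $\ell$ contains a point $s$ with $|e^{\mathrm i\nu_js}-\mathrm i|<\eta$ for all $j$.

Below, $c$ denotes constants that do not depend on the small parameter $\varepsilon$, on the signal, or on the input.

## 2. Problem Formulation

### 2.1. Network and Aggregate Models

Consider $N\ge2$ buses with angles $\theta$, frequency deviations $\omega$, and controller state $w$:
$$
\begin{aligned}
\dot\theta&=\omega,\\
M_q\dot\omega&=-D_q\omega-\varepsilon^{-2}L_q\theta+Cw+u^{(1)},\\
\dot w&=Fw+G\omega+u^{(2)}.
\end{aligned}\tag{2}
$$
The inertia and damping matrices $M_q,D_q$ are diagonal and positive definite. The matrix $L_q$ is the susceptance Laplacian of a connected graph, with the synchronous speed absorbed into it. All reactances are proportional to $\varepsilon^2$, so negligible electrical distance means $\varepsilon\to0$. The input $u=(u^{(1)},u^{(2)})=u_q+\tilde u(t)$ has a switching part and a continuous part. Angles are taken modulo a common shift, and $(\theta,\omega,w)$ is continuous at switches.

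The fixed matrices $C,F,G$ are arbitrary. For the controllers of [3], $w$ consists of the mechanical powers $P_g$ and the secondary state $z$. The vector $Cw$ equals $P_g$ at a CG bus $g$ and zero at a DEA bus, and
$$
\tau_g\dot P_g=-P_g+\zeta_gz-K_g\omega_g,\qquad
\tau_z\dot z=-z+\beta\omega_{\rm m}+\sum_gP_g.\tag{3}
$$
Here $\tau_g,\tau_z,K_g>0$, $\beta<0$, $\zeta_g\geq 0$ and $\sum_g\zeta_g=1$. The measured frequency $\omega_{\rm m}$ is a fixed convex combination of the CG frequencies. Set points are included in $u$.

Equating all bus frequencies and summing the swing equations gives the aggregate model. With $m_q:=\mathbf 1^\top M_q\mathbf 1$, it reads
$$
\dot x=A_qx+B_qu,\qquad
A_q=\begin{bmatrix}-\mathbf 1^\top D_q\mathbf 1/m_q&\mathbf 1^\top C/m_q\\ G\mathbf 1&F\end{bmatrix},\quad
B_q=\begin{bmatrix}\mathbf 1^\top/m_q&0\\0&I\end{bmatrix}.\tag{4}
$$

**Assumption 1.** Every $A_q$ is Hurwitz. Moreover, either $M_q\equiv M$ or $L_q\equiv L$.

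The first case describes line switching, and the second describes changes of DEA inertia. Damping and loads may switch in both cases.

### 2.2. The Critical Dwell Time

Let $n=N-1$. Choose $H\in\mathbb R^{n\times N}$ with kernel $\mathbb R\mathbf 1$ such that $HM^{-1}H^\top=I$ in the first case of Assumption 1, and $H^\top H=L$ in the second. Define $\Lambda_q$, $W_q$ and $\hat D_q$ by
$$
L_q=H^\top\Lambda_qH,\qquad W_q=HM_q^{-1}H^\top,\qquad
\hat D_q=HM_q^{-1}D_qM_q^{-1}H^\top W_q^{-1}.
$$
Both $W_q$ and $\Lambda_q$ are positive definite, and one of them is the identity. We may therefore set
$$
\Omega_q:=(W_q\Lambda_q)^{1/2},\qquad
\Gamma_q:=\tfrac12\sum_\nu\Pi_{q,\nu}\hat D_q\Pi_{q,\nu},
$$
where the $\Pi_{q,\nu}$ are the spectral projections of $\Omega_q$. Since $W_q$ is $I$ or $\Omega_q^2$, it acts as a positive scalar on each eigenspace. Hence $\Gamma_q$ is symmetric, positive definite, and commutes with $\Omega_q$. Put $\underline\gamma:=\min_q\lambda_{\min}(\Gamma_q)$.

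The eigenvalues of $\Omega_q$ are the scaled frequencies $\nu>0$ of the inter-machine oscillations, defined by $L_q\phi=\nu^2M_q\phi$. If $\nu$ is simple, the corresponding eigenvalue of $\Gamma_q$ is the modal damping $\phi^\top D_q\phi/(2\phi^\top M_q\phi)$.

Now define
$$
\psi(T):=\max_{q\ne r}\varrho\big(e^{-T\Gamma_r}\Omega_r\,e^{-T\Gamma_q}\Omega_q^{-1}\big),\qquad \Delta:=\ln\psi(0).\tag{5}
$$
The number $\Delta\ge0$ is the diameter of $\{\Omega_q\}$ in the Thompson metric, and it vanishes only if all $\Omega_q$ coincide. By (1), $\psi(T+h)\le e^{-2\underline\gamma h}\psi(T)$ for $h\ge0$. Since $\psi$ is continuous, there is a unique $T_*\ge0$ with
$$\psi(T_*)=1.\tag{6}$$
We call $T_*$ the *critical dwell time*. It does not depend on $C,F,G$. If $D_q=\gamma M_q$ for all $q$, then $\Gamma_q=\frac\gamma2I$ and
$$T_*=\Delta/\gamma.\tag{7}$$

The lower bounds require the following condition.

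**Assumption 2.** For each $q$, the distinct eigenvalues of $\Omega_q$ are linearly independent over $\mathbb Q$.

For any given connected graphs and inertias, this holds for almost all line susceptances (Lemma 1 in the Appendix).

## 3. Main Results

### 3.1. Dwell-Time Switching

**Theorem 1.** *Let Assumption 1 hold, and let $T>0$.*

*(a) Suppose that $T>T_*$ and that (4) is UES on $\mathcal S(T)$. Then, for all sufficiently small $\varepsilon$, the network (2) is UES on $\mathcal S(T)$. Moreover, for every signal in $\mathcal S(T)$ and every bounded Lipschitz $\tilde u$, any solutions of (2) and (4) satisfy*
$$
\limsup_{t\to\infty}\max_i\big|(\omega_i(t),w(t))-x(t)\big|\le c\,\varepsilon\,\bar u,\tag{8}
$$
*where $\bar u:=\max_q|u_q|+|\tilde u|_\infty+|\dot{\tilde u}|_\infty$.*

*(b) Suppose that $T<T_*$ and that Assumption 2 holds. Then, for all sufficiently small $\varepsilon$, the class $\mathcal S(T)$ contains a periodic signal that uses two modes and destabilizes (2).*

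*In particular, if only lines and loads switch and Assumption 2 holds, the infimum of the dwell times under which (2) is UES converges to $T_*$ as $\varepsilon\to0$.*

The theorem shows how far the dwell-time result of [3] can be carried to the network. In the notation of that paper, the switching rate is $\delta_1=1/T$. For $\delta_1<1/T_*$, convergence of a UES aggregate model to a neighborhood of its $\Omega$-limit set is inherited by every bus, with an extra error $O(\varepsilon)$. For $\delta_1>1/T_*$, a nonresonant and sufficiently tight network has no bounded attracting set.

Every change of the Laplacian at fixed inertia gives $T_*>0$. Small electrical distances alone are therefore not enough for the extension proposed in [3, Comment 2]. The theorems of [3] about the aggregate model are not affected.

**Example 1.** Take three buses with equal inertias and $D=\gamma M$, joined in a triangle by equal lines. Let one line switch, keep the loads constant, and use any controller for which the aggregate matrix is Hurwitz. The aggregate model is then a single stable time-invariant system. The nonzero Laplacian eigenvalues are proportional to $\{1,3\}$ when the line is open and to $\{3,3\}$ when it is closed. Assumption 2 holds, and $T_*=\ln3/(2\gamma)$. For $\gamma=0.05\ \mathrm s^{-1}$, this is about $11$ seconds. $\square$

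To prove Theorem 1, we use coordinates in which the squared norm of the fast state is proportional to the total action of the oscillations, that is, the sum of the modal energies divided by their frequencies. In mode $q$, let $\chi=(\xi,\hat x)$, where
$$
\xi=\big(\varepsilon^{-1}\Omega_q^{1/2}H\theta,\ \Omega_q^{-1/2}H\omega\big),\qquad
\hat x=(\bar\omega,w),\qquad \bar\omega=\mathbf 1^\top M_q\omega/m_q.
$$
Applying $H$ and $\mathbf 1^\top M_q$ to both sides verifies the identity
$$\omega=\mathbf 1\bar\omega+M_q^{-1}H^\top W_q^{-1}H\omega.\tag{9}$$
Substitution into (2) gives $\dot\chi=\mathsf A_q\chi+(B_q'u,B_qu)$, with $\mathsf A_q=\varepsilon^{-1}\mathsf J_q+\mathsf E_q$ and
$$
\mathsf J_q=\begin{bmatrix}J_q&0\\0&0\end{bmatrix},\qquad
J_q=\begin{bmatrix}0&\Omega_q\\-\Omega_q&0\end{bmatrix},\qquad
\mathsf E_q=\begin{bmatrix}E_q^{11}&E_q^{12}\\E_q^{21}&A_q\end{bmatrix}.
$$
Here $E_q^{11}=\operatorname{diag}(0,-\Omega_q^{-1/2}\hat D_q\Omega_q^{1/2})$. At a switch from $q$ to $r$, we have $\chi^+=\mathsf S_{rq}\chi$, where
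$$
\mathsf S_{rq}=\begin{bmatrix}S_{rq}&0\\Z_{rq}&I\end{bmatrix},\qquad
S_{rq}=\operatorname{diag}(X_{rq},X_{rq}^{-\top}),\qquad X_{rq}=\Omega_r^{1/2}\Omega_q^{-1/2}.\tag{10}
$$
The matrices $\mathsf E_q$, $B_q'$ and $\mathsf S_{rq}$ do not depend on $\varepsilon$, and $Z_{rq}=0$ if $M_r=M_q$.

**Proposition 1.** *Let $\bar{\mathsf E}_q=\operatorname{diag}(-\Gamma_q,-\Gamma_q,A_q)$, and let $a>0$ be such that $\bar{\mathsf E}_q+aI$ is Hurwitz. Then, for small $\varepsilon$,*
$$\big|e^{t\mathsf A_q}-e^{t\mathsf J_q/\varepsilon}e^{t\bar{\mathsf E}_q}\big|\le c\,\varepsilon\,e^{-at}\qquad\text{for all }t\ge0.$$

**Proof.** We drop the index $q$. The map $Y\mapsto Y\mathsf J-\mathsf JY$ is skew-adjoint for the trace inner product. Its range is thus the orthogonal complement of its kernel, and the projection of $\mathsf E$ onto the kernel is the time average of $e^{-s\mathsf J}\mathsf Ee^{s\mathsf J}$.

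The off-diagonal blocks average to zero because $\Omega$ is invertible. For any matrix $Y$, both $\cos(s\Omega)Y\cos(s\Omega)$ and $\sin(s\Omega)Y\sin(s\Omega)$ average to $\frac12\sum_\nu\Pi_\nu Y\Pi_\nu$, and the mixed products average to zero. The projection is therefore $\bar{\mathsf E}$.

Hence $\mathsf E=\bar{\mathsf E}+Y\mathsf J-\mathsf JY$ for some $Y$, and
$$(I+\varepsilon Y)^{-1}\mathsf A(I+\varepsilon Y)=\varepsilon^{-1}\mathsf J+\bar{\mathsf E}+O(\varepsilon).$$
Since $\mathsf J$ is skew and commutes with $\bar{\mathsf E}$, the exponential of $t(\varepsilon^{-1}\mathsf J+\bar{\mathsf E})$ has norm at most $ce^{-a't}$ for some $a'>a$. By Gronwall's inequality, the $O(\varepsilon)$ term changes it by at most $ce^{-a't}(e^{c\varepsilon t}-1)\le c\varepsilon e^{-at}$. Undoing the conjugation adds an error of the same order. $\blacksquare$

**Proof of Theorem 1.** Let $R_q(t):=\operatorname{diag}(e^{-t\Gamma_q},e^{-t\Gamma_q})$, which commutes with $J_q$. Let $\Phi$ be the transition matrix of $\chi$. Let $\bar\Phi$ be the transition matrix obtained by replacing each flow with its approximation from Proposition 1 and keeping the jumps (10).

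*Part (a): stability.* Applying (1) to the two diagonal blocks gives
$$\big|R_r(T_*/2)\,S_{rq}\,R_q(T_*/2)\big|^2\le\psi(T_*)=1.\tag{11}$$
An interval of length $h$ in mode $q$ contributes to the fast block of $\bar\Phi$ the factor
$$R_q(T_*/2)\,\big[e^{hJ_q/\varepsilon}R_q(h-T_*)\big]\,R_q(T_*/2).$$
If $h\ge T$, the bracket has norm at most $e^{-\lambda_1h}$, where $\lambda_1=\underline\gamma(1-T_*/T)>0$. For the first and last intervals in $[s,t]$, which may be shorter, its norm is at most $ce^{-\lambda_1h}$. Grouping the outer factors with the jumps and using (11), we bound the fast block of $\bar\Phi(t,s)$ by $ce^{-\lambda_1(t-s)}$.

Under $\bar\Phi$, the slow state follows the unforced UES system (4) and receives the impulses $Z_{rq}\xi$. These are at least $T$ apart and decay exponentially. Thus $|\bar\Phi(t,s)|\le c_1e^{-\lambda_2(t-s)}$, with $c_1,\lambda_2>0$ independent of $\varepsilon$.

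Choose $h_0$ with $c_1e^{-\lambda_2h_0}\le\frac14$. A window of length at most $h_0$ contains at most $1+h_0/T$ switches, so Proposition 1 gives $|\Phi-\bar\Phi|\le c\varepsilon$ on such windows. For small $\varepsilon$, it follows that $|\Phi(s+h_0,s)|\le\frac12$, and hence
$$|\Phi(t,s)|\le c\,2^{-(t-s)/h_0}.\tag{12}$$

*Part (a): the error bound.* All solutions of (4) converge to one another, so we may take $x(0)=0$. Then $|x|+|\dot x|\le c\bar u$ almost everywhere. Put
$$\xi^0:=-\varepsilon J_q^{-1}(E_q^{12}x+B_q'u),\qquad \tilde\chi:=\chi-(\xi^0,x).$$
During flows and at jumps, respectively,
$$
\dot{\tilde\chi}=\mathsf A_q\tilde\chi+\big(E_q^{11}\xi^0-\dot\xi^0,\ E_q^{21}\xi^0\big),\qquad
\tilde\chi^+=\mathsf S_{rq}\tilde\chi+\big(S_{rq}\xi^0-(\xi^0)^+,\ Z_{rq}\xi^0\big).
$$
Both forcing terms are bounded by $c\varepsilon\bar u$. By (12) and the dwell time, $\limsup_{t\to\infty}|\tilde\chi|\le c\varepsilon\bar u$. Identity (9) now gives (8).

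*Part (b).* We prove a slightly stronger statement, which will be used again.

> $(\star)$ Let $T\ge0$ and $\mu<\psi(T)$. For all small $\varepsilon$, there are modes $q\ne r$ and times $h_q,h_r>T$ such that $\varrho\big(\mathsf S_{qr}e^{h_r\mathsf A_r}\mathsf S_{rq}e^{h_q\mathsf A_q}\big)>\mu$.

Let $(q,r)$ attain the maximum in (5). Write $X=X_{rq}$ and $J_0=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$, and fix $\eta>0$. By Assumption 2 and Kronecker's theorem, there is $\ell$ such that, for every $\varepsilon$, some $h_q,h_r\in(T,T+\ell\varepsilon)$ satisfy
$$|e^{h_qJ_q/\varepsilon}-J_0|<\eta,\qquad |e^{h_rJ_r/\varepsilon}-J_0|<\eta.$$
By Proposition 1, for small $\varepsilon$ the product in $(\star)$ is within $c(\eta+\varepsilon+\ell\varepsilon)$ of a fixed block triangular matrix, where $c$ does not depend on $\eta$. The fast block of that matrix is
$$
S_{qr}J_0R_r(T)S_{rq}J_0R_q(T)
=-\operatorname{diag}\big(X^{-1}e^{-T\Gamma_r}X^{-\top}e^{-T\Gamma_q},\ X^\top e^{-T\Gamma_r}Xe^{-T\Gamma_q}\big).
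$$
Conjugation by $\Omega_q^{1/2}$ turns $X^\top e^{-T\Gamma_r}Xe^{-T\Gamma_q}$ into $e^{-T\Gamma_r}\Omega_re^{-T\Gamma_q}\Omega_q^{-1}$, whose spectral radius is $\psi(T)$. By continuity of the spectral radius, $(\star)$ follows on choosing first $\eta$ and then $\varepsilon$ small.

If $T<T_*$, then $\psi(T)>1$. Taking $\mu=1$ and repeating the two intervals periodically proves (b).

Finally, if only lines and loads switch, then $A_q$ is one Hurwitz matrix, so (4) is UES on every class. The last assertion then follows from (a) and (b). $\blacksquare$

### 3.2. Average Dwell-Time Switching

The proof of [3, Theorem 2] applies to any finite family of Hurwitz matrices. It yields an admissible average switching rate $\eta^*$ that does not depend on the chatter bound. We now determine the best such rate for a network with a *single breaker*:
$$\mathcal Q=\{1,2\},\qquad M_q\equiv M,\qquad D_q\equiv D,\qquad L_2=L_1+bb^\top,\tag{13}$$
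where $b$ is a nonzero multiple of the incidence vector of a line. In this case $A_q\equiv A$, $m_q\equiv m$, and $\Delta>0$. Define
$$\tau_*(\varepsilon):=\inf\{\tau_d>0:\ \text{(2) is UES on }\mathcal S(\tau_d,N_0)\text{ for every }N_0\}.$$

Let $\lambda_0$ be a simple eigenvalue of $A$. Write its right and left eigenvectors as $p=(p_\omega,p_w)$ and $y=(y_\omega,y_w)$, so that $Ap=\lambda_0p$ and $y^\top A=\lambda_0y^\top$. Define
$$
f:=Cp_w-p_\omega(D+\lambda_0M)\mathbf 1,\qquad
f':=G^\top y_w-\frac{y_\omega}{m}(D+\lambda_0M)\mathbf 1.\tag{14}
$$
The eigenvector equations give $\mathbf 1^\top f=\mathbf 1^\top f'=0$. The vector $f$ lists the net bus injections produced by this aggregate motion, and $f'$ is its adjoint counterpart.

**Assumption 3.** The largest real part $-\alpha$ of an eigenvalue of $A$ is attained at a simple eigenvalue $\lambda_0$. Moreover, $\alpha\le\underline\gamma$ and $(b^\top L_2^\dagger f)(b^\top L_2^\dagger f')\ne0$.

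In words, the slowest motion belongs to the aggregate model, and both injection patterns send power through the switched line.

**Theorem 2.** *In the setting (13), let Assumptions 1–3 hold. Then*
$$\lim_{\varepsilon\to0}\tau_*(\varepsilon)=\frac{\Delta}{2\alpha}.$$
*For each $0<\tau_d<\Delta/(2\alpha)$ and all sufficiently small $\varepsilon$, there is a chatter bound $N_0$, depending on $\varepsilon$, such that $\mathcal S(\tau_d,N_0)$ contains a destabilizing periodic signal.*

The numerator comes from the inter-machine oscillations, and the denominator comes from the aggregate model. A burst of switches amplifies the oscillations. A small part of the result is then stored in the slowest aggregate motion, where it survives until the next burst is allowed.

The next statement, proved in the Appendix, shows that this is the typical situation under slow secondary control.

**Corollary 1.** *In the setting (13), use the controllers (3). Suppose that the graph of $L_2$ is 2-connected and has at least one CG bus and one DEA bus. Put $K=\sum_gK_g$ and $D_{\rm net}=\mathbf 1^\top D\mathbf 1$. For almost all line susceptances, Assumptions 1–3 hold for all sufficiently large $\tau_z$, and*
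$$
\lim_{\varepsilon\to0}\tau_*(\varepsilon)=\Big(\frac{\Delta\,(K+D_{\rm net})}{2(K-\beta)}+o(1)\Big)\tau_z\qquad\text{as }\tau_z\to\infty.
$$

In these grids, as $\varepsilon\to0$, any rate $\eta^*$ that is valid for all chatter bounds is $O(1/\tau_z)$. Since $T_*$ does not depend on $\tau_z$, the ratio of the two thresholds is unbounded on one fixed network.

**Remark 1.** The dependence of $N_0$ on $\varepsilon$ cannot be removed in general. Suppose that $D=\gamma M$, and fix $N_0$ and $\tau_d>\Delta/\gamma$. Over an interval of length $h$ with $k$ switches, the fast block of $\bar\Phi$ has norm at most $e^{(k\Delta-\gamma h)/2}$. The window argument leading to (12) then proves UES on $\mathcal S(\tau_d,N_0)$ for small $\varepsilon$. Hence the limits $\varepsilon\to0$ and $N_0\to\infty$ do not commute when $2\alpha<\gamma$. $\square$

The key step is to show that the breaker moves the slow eigenvalue. We use the coordinates $(H\theta,H\omega,\hat x)$, which do not jump. Since $W_q=I$, the system matrix in these coordinates is
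$$
\mathsf K_q=\begin{bmatrix}0&I&0\\-\varepsilon^{-2}\Lambda_q&-\hat D&V\\0&V'&A\end{bmatrix},\qquad
V=HM^{-1}\begin{bmatrix}-D\mathbf 1&C\end{bmatrix},\quad
V'=\begin{bmatrix}-\mathbf 1^\top D/m\\G\end{bmatrix}M^{-1}H^\top.
$$

**Proposition 2.** *In the setting (13), let Assumptions 1 and 3 hold. For small $\varepsilon$, the matrix $\mathsf K_1$ has an eigenvalue $\lambda^\varepsilon=\lambda_0+O(\varepsilon^2)$ that is not an eigenvalue of $\mathsf K_2$.*

**Proof.** Normalize $y^\top p=1$. Since $H\mathbf 1=0$, we have $Vp=HM^{-1}f$ and $V'^\top y=HM^{-1}f'$. Every zero-sum vector $v$ satisfies $v=H^\top HM^{-1}v$, so
$$y^\top V'\Lambda_q^{-1}Vp=f'^\top L_q^\dagger f.$$
Taking Schur complements gives
$$
\det(sI-\mathsf K_q)=\varepsilon^{-2n}\det(sI-A)\det\big(\Lambda_q+\varepsilon^2Y(s)\big),
$$
where $Y(s)=s\big(sI+\hat D-V(sI-A)^{-1}V'\big)$. On a small fixed closed disc about $\lambda_0$,
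$$Y(s)=Y_0(s)-\frac{\lambda_0\,Vp\,y^\top V'}{s-\lambda_0}$$
with $Y_0$ holomorphic. By the determinant formula for a rank-one update, for small $\varepsilon$ the eigenvalues of $\mathsf K_q$ in this disc are the zeros of
$$s-\lambda_0-\varepsilon^2\lambda_0\,y^\top V'\big(\Lambda_q+\varepsilon^2Y_0(s)\big)^{-1}Vp.$$
By Rouché's theorem there is exactly one zero, and it equals $\lambda_0+\varepsilon^2\lambda_0f'^\top L_q^\dagger f+O(\varepsilon^4)$. The Sherman–Morrison formula gives
$$f'^\top(L_1^\dagger-L_2^\dagger)f=\frac{(b^\top L_2^\dagger f')(b^\top L_2^\dagger f)}{1-b^\top L_2^\dagger b}\ne0,$$
where the denominator is positive because the graph of $L_1$ is connected. Since $\lambda_0\ne0$, the two eigenvalues differ for small $\varepsilon$. $\blacksquare$

**Proof of Theorem 2.** *Upper bound.* Let $\tau_d>\Delta/(2\alpha)$, and choose $a<\alpha$ with $2a\tau_d>\Delta$. Take a norm $|\cdot|_a$ in which $|e^{tA}|_a\le e^{-at}$, and measure $\chi$ by $(|\xi|^2+|\hat x|_a^2)^{1/2}$.

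By Proposition 1 and $a<\underline\gamma$, a flow of length $h$ has norm at most $(1+c\varepsilon)e^{-ah}$. By (1) and $Z_{rq}=0$, a jump has norm at most $e^{\Delta/2}$. The system is therefore UES on every $\mathcal S(\tau_d,N_0)$ as soon as $\Delta/2+c\varepsilon<a\tau_d$.

*Lower bound.* Let $\tau_d<\Delta/(2\alpha)$, and choose $\mu$ with $e^{2\alpha\tau_d}<\mu<e^\Delta$. For all small $\varepsilon$, Propositions 1 and 2 and statement $(\star)$ with $T=0$ give the following:

- Both $\mathsf K_q$ are Hurwitz.
- The eigenvalue $\lambda^\varepsilon$ satisfies $\mu\,e^{2\tau_d\operatorname{Re}\lambda^\varepsilon}>1$.
- Some product $\mathsf P=e^{h_2\mathsf K_2}e^{h_1\mathsf K_1}$ with $h_1,h_2>0$ satisfies $\varrho(\mathsf P)>\mu$.

Fix such an $\varepsilon$. The difference $\mathsf K_2-\mathsf K_1=\mathsf b\mathsf c^\top$ has rank one. The Kalman decomposition of $(\mathsf K_1,\mathsf b,\mathsf c^\top)$ puts both matrices in block triangular form. Their diagonal blocks coincide except for one pair, $\mathsf K_1^\circ$ and $\mathsf K_2^\circ=\mathsf K_1^\circ+\mathsf b_\circ\mathsf c_\circ^\top$, for which the triple $(\mathsf K_1^\circ,\mathsf b_\circ,\mathsf c_\circ^\top)$ is controllable and observable.

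Since $\lambda^\varepsilon$ is not an eigenvalue of $\mathsf K_2$, it is an eigenvalue of $\mathsf K_1^\circ$. The common blocks are Hurwitz and $\mu>1$, so the corresponding block $\mathsf P^\circ$ of $\mathsf P$ satisfies $\varrho(\mathsf P^\circ)>\mu$.

Consider the linear span of all finite products of the matrices $e^{t\mathsf K_q^\circ}$, $t>0$. It is a closed algebra, so it contains $I$, $\mathsf K_1^\circ$ and $\mathsf K_2^\circ$, and hence every $(\mathsf K_1^\circ)^i\mathsf b_\circ\mathsf c_\circ^\top(\mathsf K_1^\circ)^j$. By controllability and observability, it is the full matrix algebra. Choose a finite basis $\mathcal B$ of such products, and let $k_0$ bound the number of factors in each.

There is $c_\varepsilon>0$ such that, for all matrices $X,Y$,
$$\max_{U,U'\in\mathcal B}|\operatorname{tr}(XUYU')|\ge c_\varepsilon|X||Y|.\tag{15}$$
Indeed, if the left side vanishes, then by linearity $XUY=0$ for every matrix $U$, so $X=0$ or $Y=0$. Compactness and homogeneity then give (15).

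For an integer $k\geq1$, set
$$N_0=2k+2k_0+1,\qquad X=(\mathsf P^\circ)^k,\qquad Y=e^{N_0\tau_d\mathsf K_1^\circ}.$$
Then $|X||Y|\ge\mu^ke^{N_0\tau_d\operatorname{Re}\lambda^\varepsilon}$, which tends to infinity with $k$. For large $k$, by (15), some product $XUYU'$ has a trace whose modulus exceeds its dimension. Its spectral radius is therefore greater than one.

This product is a diagonal block of the transition matrix of a schedule with at most $N_0$ intervals and total length at least $N_0\tau_d$. The periodic repetition of that schedule is destabilizing. An interval of length $h$ is covered by at most $1+h/(N_0\tau_d)$ half-open intervals of one period each, so the signal belongs to $\mathcal S(\tau_d,N_0)$. $\blacksquare$

## 4. One Breaker in a Network of Identical Buses

We now take (13) with $M=I$, $D=\gamma I$ and unit susceptances. Then $\Omega_q$ is the restriction of $L_q^{1/2}$ to $\mathbf 1^\perp$, and $\gamma T_*=\Delta$ by (7).

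Closing the breaker multiplies the oscillation energy by at most $\kappa:=1+b^\top L_1^\dagger b$, and opening it does not increase the energy. An energy argument thus leads to the dwell time $\ln\kappa/(2\gamma)$. The next theorem shows that this has the right order in the worst case. On a ring, where $\kappa=N$, the true value is exponentially smaller.

**Theorem 3.** *Consider the setting of this section.*

*(a) Every network satisfies $\gamma T_*\le\frac12\ln\kappa\le\frac12\ln N$. For each $N=3k+1\ge7$, some network satisfies $\gamma T_*\ge\frac12\ln N-\ln4$.*

*(b) If $L_2$ is a ring with an even number $N$ of buses, then*
$$\gamma T_*=2\ln\Big(\frac4{\pi^2}\ln N\Big)+o(1)\qquad\text{as }N\to\infty.$$
*If $N$ is a power of two, Assumption 2 holds for this network.*

In the other cases, Assumption 2 holds after an arbitrarily small change of the susceptances, on which $T_*$ depends continuously.

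**Proof.** *(a)* The effective resistance $b^\top L_1^\dagger b$ is at most $N-1$, and $L_1\preceq L_2\preceq\kappa L_1$. The square root is operator monotone, so $\Omega_1\preceq\Omega_2\preceq\sqrt\kappa\,\Omega_1$. This gives the upper bound.

For the lower bound, take two stars with $k$ leaves each, and join their hubs by a path of $k$ lines. Let the switched line join the hubs directly. Let $\phi$ equal $+1$ on one star and $-1$ on the other, and interpolate linearly along the path. Then $|\phi|^2\le4k$ and $\phi^\top L_1\phi=4/k$, so $\phi^\top L_1^{1/2}\phi\le4$ by Cauchy–Schwarz.

Let $v$ agree with $\phi$ on the leaves and vanish elsewhere. Routing the injections $v$ through the switched line and using Thomson's principle gives $v^\top L_2^\dagger v\le2k+k^2\le2k^2$. Since $|v|^2=2k$, we get $v^\top(L_2^\dagger)^{1/2}v\le2k^{3/2}$. Therefore
$$\phi^\top L_2^{1/2}\phi\ge\frac{(v^\top\phi)^2}{v^\top(L_2^\dagger)^{1/2}v}\ge2\sqrt k,$$
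and $e^\Delta\ge\sqrt k/2\ge\sqrt N/4$.

*(b)* Let $\Xi:=X_{21}-X_{21}^{-\top}$. The singular value decomposition of $X_{21}$ and (1) give
$$|\Xi|=2\sinh(\Delta/2).\tag{16}$$
Number the buses so that the switched line joins $1$ and $N$. Both Laplacians commute with the reflection $j\mapsto N+1-j$, and they agree on even vectors. It suffices to consider odd vectors.

Write $s_k=\sin\frac{\pi k}{2N}$ and $c_k=\cos\frac{\pi k}{2N}$. Orthonormal odd eigenvectors of $L_1$ and $L_2$ are, respectively,
$$
\phi_k(j)=\sqrt{\tfrac2N}\cos\tfrac{\pi k(j-1/2)}N\quad(k\text{ odd}),\qquad
\varphi_l(j)=\sqrt{\tfrac2N}\sin\tfrac{\pi l(j-1/2)}N\quad(l\text{ even}),
$$
where $1\le k,l\le N$ and $\varphi_N$ carries an extra factor $1/\sqrt2$. Their eigenvalues are $4s_k^2$ and $4s_l^2$. From $L_2-L_1=bb^\top$ we obtain $4(s_l^2-s_k^2)\varphi_l^\top\phi_k=8s_lc_k/N$ for $l<N$. Hence, in these bases,
$$
\Xi_{lk}=\frac{s_l-s_k}{\sqrt{s_ls_k}}\,\varphi_l^\top\phi_k=a_l\,c_ka_k\,\frac{s_l}{s_l+s_k},\qquad a_j:=\sqrt{\frac2{Ns_j}},
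$$
with the extra factor $1/\sqrt2$ in the row $l=N$. We estimate the norm of this matrix in three steps.

First, $j/N\le s_j\le\pi j/(2N)$. Replacing $s_l/(s_l+s_k)$ by the indicator of $k<l$ thus changes each entry by at most
$$\frac2{\sqrt{kl}}\cdot\frac\pi2\cdot\frac{\min(k,l)}{k+l}\le\frac\pi{k+l}.$$
By Hilbert's inequality, the norm changes by $O(1)$.

Second, write $l=2i$ and $k=2j-1$, so that $k<l$ means $j\le i$. Put $h_i=\frac2\pi\ln(1+1/i)$ for $1\le i\le N/2$. Both $a_{2i}$ and $c_{2i-1}a_{2i-1}$ equal $\sqrt{h_i}\,(1+O(1/i+i/N))$, and this error term also absorbs the extra factor in the last row. Now $\sum_ih_i=O(\ln N)$ and $\sum_ih_i(1/i+i/N)^2=O(1)$. Replacing the entries with $j\le i$ by $\sqrt{h_ih_j}$ is therefore a perturbation of Frobenius norm $O(\sqrt{\ln N})$.

Third, partition $[0,h]$, where $h=\sum_ih_i=\frac2\pi\ln(N/2+1)$, into consecutive intervals $I_i$ of length $h_i$. The resulting triangular matrix has the same norm as the integral operator on $L^2[0,h]$ whose kernel is the indicator of $\bigcup_{j\le i}I_i\times I_j$. This operator differs from the Volterra operator $v\mapsto\int_0^tv$ by an operator of Hilbert–Schmidt norm $(\sum_ih_i^2/2)^{1/2}=O(1)$. The Volterra operator has norm $2h/\pi$.

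Altogether,
$$|\Xi|=\frac4{\pi^2}\ln N+O(\sqrt{\ln N}),$$
and (16) gives the asymptotic formula.

Finally, let $N$ be a power of two and $\upsilon=e^{\mathrm i\pi/(2N)}$. Its minimal polynomial is $t^{2N}+1$, so $1,\upsilon,\dots,\upsilon^{2N-1}$ are linearly independent over $\mathbb Q$. All frequencies of the path and of the ring, including those of even vectors, lie among $2s_N=2$ and $2s_{N-j}=\upsilon^j-\upsilon^{2N-j}$, $1\le j<N$. These numbers are linearly independent over $\mathbb Q$. $\blacksquare$

## 5. Conclusion

Under switching, small electrical distances do not by themselves justify an aggregate frequency model. For nonresonant linear networks with switching lines or switching inertias, the additional dwell-time threshold is the root $T_*$ of (6). For one breaker and arbitrary chatter bounds, the threshold under Assumption 3 is $\Delta/(2\alpha)$, which slow secondary control can make arbitrarily larger than $T_*$.

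The results are asymptotic. We give no bound on how small $\varepsilon$ must be, and the signals in Theorem 1(b) are timed on the scale of the fast oscillations. The boundary case $T=T_*$, resonant networks, and simultaneous switching of lines and inertias remain open.

## Appendix

**Lemma 1.** *Fix a connected graph and a positive diagonal matrix $M$.*

*(a) For almost all susceptances, the square roots $\nu_1,\dots,\nu_n$ of the nonzero eigenvalues of $M^{-1}L$ are linearly independent over $\mathbb Q$.*

*(b) Suppose that the graph is 2-connected. Let $b$ be the incidence vector of one of its lines, and let $v\ne0$ be a real zero-sum vector. Then $b^\top L^\dagger v\ne0$ for almost all susceptances.*

**Proof.** *(a)* Fix $k\in\mathbb Z^n\setminus\{0\}$. Take the product of $\sum_j\pm k_j\nu_{\sigma(j)}$ over all choices of signs and all permutations $\sigma$. It is symmetric and even in each $\nu_j$, so it is a polynomial in the susceptances.

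Give the lines of a spanning tree the weights $t,t^2,\dots,t^n$, and give all other lines weight zero. The numbers $\nu_j^2$ are then the eigenvalues of the product of $\operatorname{diag}(t^j)$ with a fixed positive definite matrix. By the min–max principle, when listed in increasing order they are within constant factors of $t^j$. For large $t$, every factor of the product has one dominant term, so the polynomial is not identically zero. Its zero set is null, and there are countably many $k$.

*(b)* We use the $st$-numbering theorem [18]: the vertices of a 2-connected graph can be ordered so that the endpoints of a given edge come first and last, and every other vertex has both an earlier and a later neighbor. Apply it to the given line. Each proper initial segment $S$ and its complement then induce connected subgraphs. Since $v\neq0$ and $\mathbf 1^\top v=0$, some such $S$ has $\sum_{i\in S}v_i\ne0$.

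Join spanning trees of $S$ and of its complement by the given line. With unit weights on this tree and zero weights elsewhere, $b^\top L^\dagger v=\pm\sum_{i\in S}v_i\ne0$. The quantity $b^\top L^\dagger v$ is a rational function of the weights that is regular at this point. It is therefore nonzero almost everywhere. $\blacksquare$

**Proof of Corollary 1.** Assumption 2 holds almost everywhere by Lemma 1(a). Let $A_{\rm p}$ be the block of $A$ for the variables $(\bar\omega,P)$. It is Hurwitz, with strict Lyapunov function $m\bar\omega^2+\sum_g\tau_gP_g^2/K_g$.

As $\tau_z\to\infty$, the last row of $A$ tends to zero. Hence $A$ has one simple real eigenvalue $\lambda_0\to0$, and its other eigenvalues tend to those of $A_{\rm p}$. Normalize the right eigenvector by $p_z=1$. Then
$$p_\omega\to\frac1{K+D_{\rm net}},\qquad p_{P_g}\to\zeta_g-\frac{K_g}{K+D_{\rm net}},$$
and the last row of $Ap=\lambda_0p$ gives
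$$\tau_z\lambda_0=-1+\beta p_\omega+\sum_gp_{P_g}\ \longrightarrow\ \frac{\beta-K}{K+D_{\rm net}}<0.\tag{17}$$
Thus, for large $\tau_z$, the matrix $A$ is Hurwitz and $\alpha=-\lambda_0\le\underline\gamma$.

Normalize the left eigenvector by $y_z=\tau_z$. Its remaining components form the row vector $[\beta\ \ \mathbf 1^\top](\lambda_0I-A_{\rm p})^{-1}$, which converges. Under a unit power injection, the steady state of $A_{\rm p}$ is $\bar\omega=1/(K+D_{\rm net})$ and $P_g=-K_g\bar\omega$. Therefore $y_\omega/m\to(\beta-K)/(K+D_{\rm net})\ne0$.

It follows that the vectors (14) converge to real zero-sum vectors $f_\infty$ and $f'_\infty$, which do not depend on the susceptances. At a DEA bus $d$, the terms $Cp_w$ and $G^\top y_w$ vanish, so
$$(f_\infty)_d=-\frac{D_d}{K+D_{\rm net}}\ne0,\qquad (f'_\infty)_d=\frac{(K-\beta)D_d}{K+D_{\rm net}}\ne0.$$
By Lemma 1(b), $(b^\top L_2^\dagger f_\infty)(b^\top L_2^\dagger f'_\infty)\ne0$ for almost all susceptances. By continuity, Assumption 3 then holds for all large $\tau_z$. Theorem 2 and (17) complete the proof. $\blacksquare$
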